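# The Global Condition Number of Cycle-Consistency over Groups with Geodesic Bi-Invariant Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A cycle-consistency loss is meant to measure how far a network of maps is from being consistent. We determine how well it can do so when the maps lie in a group with a geodesic bi-invariant metric, such as the rotations of any dimension. Every connected graph with $m$ edges has weighted cycles whose squared loss is within a factor $O(\log^3 m)$ of the squared distance to consistency, for all such groups and all inputs. This factor is optimal in the worst case over graphs and groups. For the $p$-th power loss, the optimal factor is $\Theta(\log^p m)$ when $1\le p<2$, and $m^{p/2-1}$ up to logarithms when $p>2$. For the squared loss, cycles of total length $m\,\mathrm{polylog}\,m$ already achieve a polylogarithmic factor.

## 1 Introduction

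Many problems in vision and geometry ask for a map along each edge of a graph of objects, such as the relative rotations in a network of cameras. Correct maps compose to the identity along every cycle. A common way to exploit this is a *cycle loss*: one selects some cycles and sums, with weights, the squared distances of their composite maps from the identity.

Guibas, Huang and Liang [11] asked how to choose the cycles and weights so that the loss is complete, concise and stable. They measure stability by the condition number of a Hessian, which they optimize by semidefinite programming and sampling. However, a Hessian describes the loss only near a solution. A loss can have an almost perfect Hessian and still vanish on inconsistent maps (Remark 2). One would like the loss to be comparable, *on every input*, to the squared distance from the consistent maps. We call the distortion in this comparison the *global condition number*.

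We determine its worst-case order over connected graphs with at most $m$ edges and groups with geodesic bi-invariant metrics (Theorems 4.1 and 5.1). For each exponent, the cycles and weights depend only on the graph. No assumption is made on expansion, noise or dimension.

| Exponent of the loss | Optimal global condition number |
|---|---|
| $1\le p<2$ | $\Theta(\log^p m)$ |
| $p=2$ | $\Theta(\log^3 m)$ |
| $p>2$ | $m^{p/2-1}$, up to logarithmic factors |

The square is therefore the highest power with a polylogarithmic guarantee. The lower bounds hold for every function of the cycle defects, including those that are not weighted sums. We also show that, for these groups, the three goals of [11] are compatible on every graph. There is a squared loss with polylogarithmic global condition number whose evaluation takes $m\,\mathrm{polylog}\,m$ compositions (Theorem 4.2).

Our upper bounds assign a frame to each vertex through a random hierarchy of hubs. Switching abruptly between hubs is too expensive for a squared loss, so we interpolate along geodesics. Interpolation fails only where two switches meet, which happens with quadratically small probability. This makes $p=2$ critical. The lower bound shows that a topological obstruction can force many such failures.

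The results are theoretical and concern loss values rather than the convergence of an optimizer. General neural networks and rigid motions fall outside the bi-invariance assumption. The lower bound for $p\le2$ uses groups of growing dimension, so a fixed group may admit a smaller factor.

## 2 Related Works

**Cycle-consistency constraint.** The closest work is [11], whose guarantees are local. Lerman and Shi [16] use cycle defects in bi-invariant groups to identify corrupted edges, assuming that enough cycles are uncorrupted. Bandeira, Singer and Spielman [2] compare the least-squares cost of orthogonal synchronization with eigenvalues. Their bounds depend on the dimension and the spectral gap.

**Cycle bases.** Every graph has a cycle basis of total length $O(m\log n)$ [20]. Freedman and Hastings [10] obtained congestion $O(\log^2n)$, and Knauer [14] obtained $O(\log n)$. These results do not bound the distance to consistency by the loss.

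**Coboundary expansion.** For $p=1$ and the discrete metric, such a bound is coboundary expansion. That literature mostly designs the graph together with its cycles, whereas our graph is given. We use its cone argument on cubes, and its idea of combining local solutions along overlaps. See Dikstein and Dinur [6] for non-abelian versions.

**Random partitions and routing.** Our upper bound for $p=1$ is essentially a consequence of tree embeddings [3, 9] and Räcke's duality argument [19]; compare [12]. That duality was extended to other norms in [7]. We also use the volume telescoping of [9] and exponential shifts as in [18]. Lee and Naor [15] average over random partitions, which requires barycenters that our groups need not have. The role of the exponent two is familiar from Sobolev maps [13] and vortex energies [5]. Our concise construction adapts the entropy estimate of [4] and the path decomposition of currents [17], and is related to the localization of electrical flows [21].

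## 3 A Global Condition Number

This section defines the objects of study. Proofs of the numbered results are in the supplemental material.

Throughout, $G=(V,E)$ is a simple connected unweighted graph with $n$ vertices and $m\ge n$ edges. Cycles are simple, while closed walks may repeat edges. For a walk $W$, the vector $\mathbf 1_W$ counts edge traversals without signs, $\xi(W)=\langle\xi,\mathbf 1_W\rangle$, and $|W|$ is the length. Implicit constants depend only on $p\in[1,\infty)$, and $\tilde O$ hides fixed powers of $\log m$. Running times count real operations at unit cost.

**Definition 1** *A group $\Gamma$ with a metric $d$ is* admissible *if $d(agb,ahb)=d(g,h)$ for all elements, and any $g,h$ are joined by a curve $\gamma:[0,1]\to\Gamma$ with $d(\gamma(s),\gamma(t))=|s-t|\,d(g,h)$. We write $|g|=d(g,1)$.*

Normed spaces are admissible. So are $SO(N)$ and $U(N)$ with the length metric of the Frobenius or spectral norm. The norm distances are within a factor $\pi/2$ of these metrics, so our upper bounds apply to them too.

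**Definition 2** *A* map graph *$f$ assigns elements $f_{xy}=f_{yx}^{-1}\in\Gamma$ to oriented edges. Let $f_W$ be their ordered product along $W$. The* defect *of a closed walk is $|f_W|$.*

All defects vanish exactly when $f_{xy}=g_xg_y^{-1}$ for some *frames* $g:V\to\Gamma$.

**Definition 3** *For weights $w_c\ge0$ on cycles, put*
$$D_p(f)=\inf_g\sum_{xy\in E}d(g_x,f_{xy}g_y)^p,\qquad L_p(f)=\sum_cw_c|f_c|^p.$$
*The* global condition number *$\kappa_p(w)$ is the infimum of all $\kappa$ such that, for some $\lambda>0$,*
$$D_p(f)\le\lambda L_p(f)\le\kappa D_p(f)$$
*for every admissible $\Gamma$ and every $f$.*

**Definition 4** *A weighting of cycles, or of finitely many closed walks, is* sound *if $D_p\le L_p$ for all admissible $\Gamma$ and all $f$. Its* load *is the maximum of $\sum_Ww_W\,\xi(W)^p$ over $\xi\ge0$ with $\|\xi\|_p=1$.*

For $p=2$, the load is the norm of $M(w)=\sum_Ww_W\mathbf 1_W\mathbf 1_W^T$.

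**Fact 1** *(a) For every closed walk $W$ there are cycles $c_i$ with $\sum_i\mathbf 1_{c_i}\le\mathbf 1_W$ and $|f_W|\le\sum_i|f_{c_i}|$ for all $f$. (b) If $w$ is sound, then $\kappa_p(w)$ is at most its load.*

**Remark 1** Finite $\kappa_p(w)$ implies completeness over every abstract group $\Gamma_0$: consistency on the selected cycles forces consistency on all cycles. Indeed, $\Gamma_0$ embeds in the admissible group of step functions $[0,1]\to\Gamma_0$, with the measure of disagreement as distance. Taking $\Gamma=\mathbb R$ shows that $\kappa_2(w)$ also bounds the condition number, on the cycle space, of the cycle term of the Hessian in [11].

**Remark 2** The Hessian does not control $\kappa_2$. Keep each triangle of $K_n$ independently with probability $n^{-3/4}$. The Hessian of all triangles is scalar on the cycle space, so the sample has condition number $1+o(1)$ there by the matrix Chernoff bound [22]. Yet the resulting complex has a nontrivial fundamental group with high probability [1]. The sample is incomplete over that group, so $\kappa_2=\infty$.

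## 4 Cycle Selection for Global Stability

Put
$$\Lambda_p=\begin{cases}\log^pm,&1\le p<2,\\ \log^3m,&p=2,\\ m^{p/2-1}\log^{3p/2}m,&p>2.\end{cases}$$

**Theorem 4.1** *For every $G$ and $p$ there is a weighting of cycles with $\kappa_p(w)=O(\Lambda_p)$. For $p=2$, such a weighting on polynomially many cycles can be computed in randomized polynomial time.*

**Theorem 4.2** *For every $G$, one can compute in randomized polynomial time a weighting of cycles that satisfies, with high probability,*
$$\kappa_2(w)=\tilde O(1),\qquad\sum_{c:\,w_c>0}|c|=\tilde O(m).$$

Section 4.1 gives the tool common to both theorems. Sections 4.2 and 4.3 give the two constructions.

### 4.1 Gluing Frames across Scales

**Definition 5** *A* hub system *consists of finite sets $Z_0=V,Z_1,\dots,Z_K=\{o\}$ and subsets $N_k(x)\subseteq Z_k$, with $N_0(x)=\{x\}$ and $N_K(x)=\{o\}$. For $1\le k<K$, each vertex has random scores $u_{k,x}:Z_k\to[0,\infty)$ that vanish outside $N_k(x)$. Different levels are independent.*

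*Append two zeros to the scores. Let $\alpha_k(x)$ and $\beta_k(x)$ be the gaps from the largest score to the second and third largest. The system has parameters $B\ge1$ and $\delta_k(e)$ if, for all $t>0$ and all edges $e=xy$,*
$$\Pr[\alpha_k(x)\le t]\le Bt,\qquad\Pr[\beta_k(x)\le t]\le(Bt)^2,\qquad\|u_{k,x}-u_{k,y}\|_\infty\le\delta_k(e).\tag{1}$$

*Links* are elements $F_{zz'}\in\Gamma$ for $z\in Z_k$ and $z'\in Z_{k+1}$. For $e=xy$, put $N_k(e)=N_k(x)\cup N_k(y)$. For $1\le k<K$, a *level-$k$ loop* of $e$ consists of $z,z'\in N_k(e)$ and $z_\pm\in N_{k\pm1}(e)$. Its defect is
$$d(F_{z_-z}F_{zz_+},\,F_{z_-z'}F_{z'z_+}).$$
A *level-$0$ loop* is a hub $z\in N_1(e)$, with defect $d(F_{xz},f_{xy}F_{yz})$.

**Proposition 1** *Almost surely, the scores determine numbers $\tau_k(e)\in[0,1]$ and lists $\mathcal L_k(e)$ of at most three level-$k$ loops of $e$, for $0\le k<K$, with the following properties.*

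*(a) For every admissible $\Gamma$, every $f$ and all links, there are frames such that, for all $e=xy$,*
$$d(g_x,f_{xy}g_y)\le3\sum_k\tau_k(e)\sum_{Q\in\mathcal L_k(e)}\mathrm{defect}(Q).$$

*(b) Let $k\ge2$, and let $\lambda>0$ be at least $B\max_{|j-k|\le2}\delta_j(e)$. Then*
$$\mathbb E\,\tau_k(e)^p=O(\lambda^p)\quad(p<2),\qquad\mathbb E\,\tau_k(e)^2=O\big(\lambda^2\log(2+1/\lambda)\big).$$

### 4.2 Algorithm for Optimal Weights

Fix edge lengths $\ell\in[1,m]^E$. Let $\rho$ be their shortest-path metric, let $\mathrm{vol}(x,r)$ count the vertices within distance $r$ of $x$, and set $K=\lceil\log_2(mn)\rceil$.

**Hub generation.** We take hubs from a net at each scale and shift their scores at random. The shifts are adapted to the local growth
$$H_k(x)=2+\log\frac{\mathrm{vol}(x,17\cdot2^k)}{\mathrm{vol}(x,2^{k-1})},\qquad\sum_{k=1}^{K-1}H_k(x)\le2K+6\log n.\tag{2}$$

**Proposition 2** *There is a hub system whose hubs are vertices, with $N_k(x)$ within distance $5\cdot2^k$ of $x$, with $B=O(1)$, and with $\delta_k(xy)=42H_k(x)\ell_{xy}/2^k$.*

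**Cycle extraction.** Joining hubs by shortest paths turns the loops of Proposition 1 into closed walks, which we split into cycles.

**Proposition 3** *For every $\ell\in[1,m]^E$ there is a sound weighting of cycles with $\sum_cw_c\,\ell(c)^p=O(\Lambda_p)\sum_e\ell_e^p$.*

**Weight optimization.** Soundness is preserved by averaging. A minimax argument gives an average of these weightings with load $O(\Lambda_p)$. For $p=2$, matrix multiplicative weights compute one.

### 4.3 Algorithm for a Concise Cycle Set

The averaging above uses many hub systems. To use only one, we replace each hub by a cluster and test the cluster through the squares of a cube.

For a nonempty set $A$ of size $m^{O(1)}$, let $r=\lceil\log_2|A|\rceil$ and fix an at most two-to-one surjection $\{0,1\}^r\to A$. Let $\mathcal Q(A)$ be the multigraph on $A$ with one edge, possibly a loop, for each cube edge.

**Proposition 4** *(a) For any map $g$ from $A$ to a metric space, some $a^*\in A$ satisfies*
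$$\sum_ad(g_a,g_{a^*})^2\le r\sum_{ab\in\mathcal Q(A)}d(g_a,g_b)^2.$$

*(b) Let $Y$ be a multigraph on $A$ of maximum degree $\tilde O(1)$. There are closed walks in $Y\sqcup\mathcal Q(A)$, called* tests, *that have length $\tilde O(1)$ and together use each edge $\tilde O(1)$ times, such that every map graph $\bar f$ on $Y\sqcup\mathcal Q(A)$ has frames with*
$$\sum_{ab\in Y}d(g_a,\bar f_{ab}g_b)^2\le\tilde O(1)\sum_{\text{tests }W}|\bar f_W|^2.$$

**Preprocessing.** Replace each vertex by $\mathcal Q(A)$, without loops, where $A$ is its set of half-edges. Then subdivide every edge into $s\ge3$ pieces. In the rest of this subsection, $G,n,m$ refer to the new graph, which has maximum degree $O(\log m)$.

We use the standard padded partition theorem [3]. For $\eta=c/\log n$, with a small absolute constant $c$, every $n$-point metric has a random partition into parts of diameter at most $1/2$ that leaves each ball of radius $5\eta$ uncut with probability at least $1/2$. Choose $s=O(\log^2m)$ so large that $6/s\le\eta^2$.

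**Diffusion metrics.** For $0<\varepsilon\le1$ define
$$(\Delta_\varepsilon\phi)(x)=(1+\varepsilon)\deg(x)\phi(x)-\sum_{y\sim x}\phi(y).$$
Let $v^\varepsilon_x(y)=v^\varepsilon_y(x)>0$ be the entries of $\Delta_\varepsilon^{-1}$. Then $q_x(y)=\varepsilon\deg(y)v_x^\varepsilon(y)$ is the law of the endpoint of a random walk from $x$ that stops before each step with probability $\varepsilon/(1+\varepsilon)$. Put
$$\rho_\varepsilon(x,y)=\|\sqrt{q_x}-\sqrt{q_y}\|_2,\qquad\nu_\varepsilon(x)=\sum_{y\sim x}\big(\varepsilon+\rho_\varepsilon(x,y)^2\big).$$

**Proposition 5** *(a) We have $\nu_\varepsilon(V)=O(\varepsilon m\log m)$. For all $y$ and $\varepsilon'\in(0,1]$,*
$$\sum_x\nu_\varepsilon(x)v_x^{\varepsilon'}(y)\le(1+\varepsilon/\varepsilon')(1+\log n).$$

*(b) For all $x,y$, we have $v_x^\varepsilon(y)\le\varepsilon^{-1/2}+1/(2m\varepsilon)$.*

*(c) For all $x,y$, we have $\rho_\varepsilon(x,y)^2\le4\varepsilon mn$. If $xy\in E$ and $\varepsilon\le s^{-2}$, then $\rho_\varepsilon(x,y)\le\eta$.*

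**Proposition 6** *If $\rho_\varepsilon(x,y)\le1/2$, there is a distribution on walks $W$ from $x$ to $y$ that have length $\tilde O(\varepsilon^{-1/2})$ and use each edge at most twice, such that for all $\xi\ge0$,*
$$\mathbb E\,\xi(W)^2\le O(\log m)\sum_{e\in E}\xi_e^2\sum_{a\in e}\big(v_x^\varepsilon(a)+v_y^\varepsilon(a)\big).$$

**Hub generation.** Let $\varepsilon_k=2^{-k}s^{-2}$, and abbreviate the objects above to $v^k,\rho_k,\nu_k$. Let $K\ge4$ be the first index with $\varepsilon_K\le1/(16mn)$. The top hub is the set $V$. For $1\le k<K$, take $J=O(\log n)$ padded partitions for $\rho_k$, so that every ball of radius $5\eta$ lies in some part. Their parts form $Z_k$. The scores are
$$u_{k,x}(z)=U_z\phi_z(x),\qquad\phi_z(x)=\min\{1,(\rho_k(x,V\setminus z)/\eta-4)_+\},\tag{3}$$
with independent $U_z$ uniform on $[1,2]$. Set $N_k(x)=\{z:\phi_z(x)>0\}$.

**Site sampling.** The level-1 *sites* are the vertices. For $2\le k<K$, let $\hat\rho_k=\max_j\rho_j$ and $\hat\nu_k=\sum_j\nu_j$, over $1\le j\le K$ with $|j-k|\le2$. Partition $V$ into the Voronoi *cells* of a maximal $\eta$-separated set for $\hat\rho_k$. In each cell $C$, draw $\lceil\hat\nu_k(C)/\sqrt{\varepsilon_k}\rceil$ independent level-$k$ sites, with locations distributed proportionally to $\hat\nu_k$. Sites remain distinct when their locations coincide. For $z\in Z_j$ with $j\ge1$, let $A_z$ be the set of sites of levels $j-1,j,j+1$ located in $z$.

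**Cycle generation.** For $z\in Z_j$ with $j\ge1$, create a copy of $\mathcal Q(A_z)$, and a copy of $\mathcal Q(A_z\cap A_{z'})$ for each $z'\in Z_{j+1}$. Omit empty sets. Realize each of these *virtual edges of level $j$* by an independent walk from Proposition 6 with $\varepsilon=\varepsilon_j$.

Let $Y_z$ be the union of the overlap graphs of the pairs involving $z$. If $z\in Z_1$, also include the edges of $G$ inside $z$. Take the tests of Proposition 4(b) for $(A_z,Y_z)$, each with weight $\sqrt{\varepsilon_j}$. Finally, project these closed walks to the original graph and split them into cycles, with the weights given in Section D.

## 5 Worst-Case Map Graphs

No loss computed from cycle defects can improve on the orders in the table.

**Theorem 5.1** *For every $p\ge1$ and all large $m$, there are a connected graph with at most $m$ edges and two inconsistent map graphs on it, with values in a torus $(\mathbb R/\mathbb Z)^N$ under the maximum metric, that have equal defects on every cycle. The ratio of their values of $D_p$ is*
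$$\Omega(\log^pm)\ \text{ if }p<2,\qquad\Omega(\log^3m)\ \text{ if }p=2,\qquad\Omega(m^{p/2-1})\ \text{ if }p>2.$$
*In particular, these are lower bounds on $\kappa_p(w)$ for every weighting of that graph.*

The graph is the Cartesian square of a subdivided cubic graph. For $p=2$, large girth contributes two logarithms. A rank argument shows that every choice of frames leaves many vortices, and the energy of a vortex contributes the third.

## References

[1] E. Babson, C. Hoffman, and M. Kahle. The fundamental group of random 2-complexes. *J. Amer. Math. Soc.*, 2011.

[2] A. Bandeira, A. Singer, and D. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 2013.

[3] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

[4] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

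[5] F. Bethuel, H. Brezis, and F. Hélein. *Ginzburg–Landau Vortices*. Birkhäuser, 1994.

[6] Y. Dikstein and I. Dinur. Swap cosystolic expansion. arXiv:2312.15325.

[7] M. Englert and H. Räcke. Oblivious routing for the $L_p$-norm. In *FOCS*, 2009.

[8] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.

[10] M. Freedman and M. Hastings. Building manifolds from quantum codes. *Geom. Funct. Anal.*, 2021.

[11] L. Guibas, Q. Huang, and Z. Liang. A condition number for joint optimization of cycle-consistent networks. In *NeurIPS*, 2019.

[12] A. Gupta and K. Talwar. Approximating unique games. In *SODA*, 2006.

[13] R. Hardt and F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.*, 1987.

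[14] K. Knauer. Logarithmic basis number of graphs and regular matroids. arXiv:2609.02080.

[15] J. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[16] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

[17] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[18] G. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In *SPAA*, 2015.

[19] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[20] R. Rizzi. Minimum weakly fundamental cycle bases are hard to find. *Algorithmica*, 2009.

[21] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. arXiv:1708.01632.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

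[23] L. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 1982.

# Supplemental Material

## A Proofs of Fact 1 and Proposition 1

**Proof of Fact 1.** (a) A minimal nonempty closed subwalk of $W$ is a cycle or a backtrack. By bi-invariance, deleting it changes $f_W$ by a distance equal to its defect. Induct on $|W|$.

(b) For any frames, $f_W$ is conjugate to the product of the elements $g_x^{-1}f_{xy}g_y$ along $W$. Hence $|f_W|\le\xi(W)$ for $\xi_{xy}=d(g_x,f_{xy}g_y)$. So $L_p$ is at most the load times $D_p$. ∎

**Proof of Proposition 1.** A *configuration* is a sequence of probability vectors $\pi_k$ on $Z_k$, each supported on one or two hubs. A level with two hubs is *split*. We require that levels $0$ and $K$ are not split and that no two consecutive levels are split.

The *value* of a configuration is $F_{z_0z_1}\cdots F_{z_{K-1}z_K}$, modified at split levels as follows. Suppose level $k$ has support $\{z,z'\}$ and neighbors $z_\pm$. Replace the two factors from $z_-$ to $z_+$ by the point at fraction $\pi_k(z')$ along a geodesic from $F_{z_-z}F_{zz_+}$ to $F_{z_-z'}F_{z'z_+}$. One geodesic is fixed for each triple $(z_-,\{z,z'\},z_+)$.

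A *move* shifts mass $t$ between two hubs that carry all the mass of a level whose neighbors are not split. By bi-invariance, it changes the value by $t$ times the defect of the corresponding loop.

*Frames.* Set $\alpha_0=\alpha_K=\infty$. For $1\le k<K$ define
$$\theta_k(x)=\min\{\beta_k(x),\alpha_{k-1}(x),\alpha_{k+1}(x)\},\qquad\pi_k^x\propto\big(u_{k,x}-\max u_{k,x}+\theta_k(x)\big)_+.\tag{4}$$
Almost surely $\theta_k>0$. Since $\theta_k\le\beta_k$, the support has at most two hubs, and it lies in $N_k(x)$. Level $k$ is split exactly when $\alpha_k<\theta_k$. This forces $\alpha_k<\alpha_{k\pm1}$, so consecutive levels are never both split. Let $\pi_0^x$ be concentrated at $x$, and let $g_x$ be the value of $\pi^x$.

*Proof of (a).* Fix $e=xy$. Multiply the value of any configuration starting at $y$ by $f_{xy}$ on the left. Switching level $0$ from $x$ to $y$, while level $1$ is not split, is then a move of mass one across a level-$0$ loop.

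Let $T_k$ be the total variation distance between $\pi^x_k$ and $\pi_k^y$, and put $\tau_k=\max_{|j-k|\le1}T_j$. We bring the two configurations together in three stages.

1. Consider a level where the supports differ. If either configuration is split there, it has a hub outside the other's original support, of mass at most $T_k$. Move this mass to its other hub. Both vectors are now point masses, at distance at most $3T_k$. Let $I$ be the set of levels where these point masses differ. Then $T_k\ge1/3$ for $k\in I$.
2. Every level $k$ that is still split has the same support in both configurations. If it is adjacent to $I$, move both vectors to one common hub. Each mass moved is at most $1\le3\tau_k$. Otherwise, equalize the vectors by one move of mass $T_k$.
3. No level adjacent to $I$ is now split. Equalize each level $k\in I$ by one move of mass $1\le3\tau_k$.

Level $k$ undergoes at most three moves, each of mass at most $3\tau_k$. All hubs used lie in the sets $N_j(e)$, and the moves depend only on the scores. This proves (a).

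*Proof of (b).* Let $1\le k<K$ and $\delta=\max_{|j-k|\le1}\delta_j(e)$. The gaps in (4), and hence $\theta_k$, differ by at most $2\delta$ between $x$ and $y$. So does $\alpha_k$. The unnormalized vectors in (4) therefore differ by at most $4\delta$ in each of at most four coordinates. The vector at $x$ has mass at least $\theta_k(x)$, so
$$T_k\le16\delta/\theta_k(x).$$
If $\alpha_k(x)\ge\theta_k(x)+4\delta$, then neither vector is split and they have the same top hub, so $T_k=0$.

Consequently, for $0<t<1$, the event $T_k>t$ implies $\alpha_k(x),\theta_k(x)\le t':=20\delta/t$. Then either $\beta_k(x)\le t'$, or both $\alpha_k(x)$ and one of $\alpha_{k\pm1}(x)$ are at most $t'$. By (1) and independence of the levels,
$$\Pr[T_k>t]\le3(20B\delta/t)^2.$$
Thus $\Pr[\tau_k>t]=O(\min\{1,\lambda^2/t^2\})$ for $k\ge2$. Integrating against $pt^{p-1}dt$ on $[0,1]$ gives (b). ∎

## B Proof of Theorem 4.1

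**Proof of Proposition 2.** Let $o$ be any vertex. Fix a level $1\le k<K$ and put $r=2^k$. Scan the vertices in decreasing order of $m_x=\mathrm{vol}(x,r)$, and keep a vertex if it is farther than $2r$ from all those already kept. The kept vertices form $Z_k$. Their $r$-balls are disjoint, and every $x$ has a hub $z$ with $\rho(x,z)\le2r$ and $m_z\ge m_x$.

Let $N_k(x)$ consist of the hubs within $5r$ of $x$, and put $M_z=\mathrm{vol}(z,11r)$. Comparing with $\mathrm{vol}(x,6r)$ gives
$$\sum_{z\in N_k(x)}m_z/M_z\le1.\tag{5}$$
Draw independent $X_z$ with density proportional to $e^{-t}$ on $[\log m_z,1+\log M_z]$. Define
$$h(x)=\max_{y}\Big(2+\log\frac{\mathrm{vol}(y,16r)}{\mathrm{vol}(y,r)}\Big)\Big(1-\frac{4\rho(x,y)}r\Big)_+.$$
For $z\in N_k(x)$ set
$$\sigma_x(z)=X_z-h(x)\rho(x,z)/r,\qquad u_{k,x}(z)=(1+\sigma_x(z)-\max\sigma_x)_+.$$

*Lipschitz bound.* We have $\max\sigma_x\ge\log m_x-2h(x)$. If $3r\le\rho(x,z)\le5r$, then
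$$\sigma_x(z)\le1+\log\mathrm{vol}(x,16r)-3h(x)\le\max\sigma_x-1.$$
So only hubs within $3r$ have positive score.

Suppose $\rho(x,y)\le r/4$, and write $H=H_k(x)$. Every vertex contributing to $h(x)$ or $h(y)$ is within $r/2$ of $x$. Hence $h(x),h(y)\le H$ and $|h(x)-h(y)|\le4H\rho(x,y)/r$. It follows that $|\sigma_x-\sigma_y|\le21H\rho(x,y)/r$ on $N_k(x)\cap N_k(y)$. This set contains every hub with positive score at $x$ or $y$, including both maximizers. Thus
$$\|u_{k,x}-u_{k,y}\|_\infty\le42H\rho(x,y)/r.$$
For $\rho(x,y)>r/4$, the same bound holds because the scores lie in $[0,1]$.

*Gap bounds.* Let $S(b)=\sum_{z\in N_k(x)}\Pr[\sigma_x(z)>b]$. On its support, the density of $X_z$ at $b$ equals $\Pr[X_z>b]+m_z/(eM_z-m_z)$. By (5), $-S'\le S+1$ almost everywhere. Hence $S(b-t)-S(b)\le2t(S(b)+1)$ for $0<t<1$.

Let $j\in\{1,2\}$. Sum over the identities of the $j+1$ largest values of $\sigma_x$, and integrate over the largest value $b$. The probability that they lie within $t$ of each other is at most
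$$\int(-S'(b))\,\big(2t(S(b)+1)\big)^j\,e^{3-S(b)}\,db=O(t^j).$$
The last factor bounds the probability that all remaining values are below $b$. Gaps smaller than one are the same for $u_{k,x}$ and $\sigma_x$, so (1) holds with $B=O(1)$. ∎

**Proof of Proposition 3.** Use Proposition 2, and let $F_{zz'}$ be the product of $f$ along a fixed shortest path. The defect of a level-$k$ loop of $e$ is then the defect of a closed walk of $\ell$-length $O(2^k+\ell_e)$. Proposition 1 and Fact 1(a) give coefficients $t_{e,c}\ge0$, independent of $\Gamma$ and $f$, with
$$d(g_x,f_{xy}g_y)\le\sum_ct_{e,c}|f_c|,\qquad S_e:=\sum_ct_{e,c}\ell(c)=O\Big(K\ell_e+\sum_{k\ge2}2^k\tau_k(e)\Big).$$
By Hölder's inequality, the weighting
$$w_c=\ell(c)^{1-p}\sum_eS_e^{p-1}t_{e,c}$$
is sound for almost every outcome. Moreover, $\sum_cw_c\ell(c)^p=\sum_eS_e^p$.

Put $\lambda_k=B\max_{|j-k|\le2}\delta_j(e)$. Then $\lambda_k\ge2^{-K}$, and $\sum_k2^k\lambda_k=O(\ell_e\log m)$ by (2). Proposition 1(b) and Minkowski's inequality give $\mathbb ES_e^p=O(\Lambda_p\ell_e^p)$ for $p\le2$. By Markov's inequality, at least half of the outcomes are as required.

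For $p>2$, take an outcome that works for exponent two. Then
$$\sum_eS_e^p\le\Big(\sum_eS_e^2\Big)^{p/2}=O\Big(\log^3m\sum_e\ell_e^2\Big)^{p/2}=O(\Lambda_p)\sum_e\ell_e^p.\qquad∎$$

**Proof of Theorem 4.1.** For a probability vector $y$ on $E$, let
$$\Phi(w,y)=\sum_cw_c\Big(\sum_{e\in c}y_e^{1/p}\Big)^p.$$
This function is linear in $w$, and continuous and concave in $y$. Its maximum over $y$ is the load. Given $y$, put $\ell_e=\max\{1,(my_e)^{1/p}\}$, so that $\sum_e\ell_e^p\le2m$. Proposition 3 gives a sound $w$ with
$$\Phi(w,y)\le\frac1m\sum_cw_c\ell(c)^p\le\Lambda,\qquad\Lambda=O(\Lambda_p).\tag{6}$$
Sound weightings form a convex set, and the simplex is compact. The minimax theorem therefore gives a sound weighting of load at most $2\Lambda$. Apply Fact 1(b).

For the algorithm, let $p=2$. In round $t$, let $X_t$ be $\exp(\sum_{i<t}P_i)$ normalized to trace one. Choose $w_t$ satisfying (6) for $y=\mathrm{diag}\,X_t$, and set $P_t=M(w_t)/(\Lambda m)$.

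Since $|c|\le\ell(c)^2$, we have $\mathrm{tr}\,P_t\le1$, so $e^{P_t}\preceq I+2P_t$. Since $X_t\succeq0$, we have $\mathrm{tr}(X_tP_t)\le\Phi(w_t,y)/(\Lambda m)\le1/m$. The Golden–Thompson inequality gives
$$\mathrm{tr}\exp\Big(\sum_{t\le T}P_t\Big)\le m(1+2/m)^T.$$
For $T=m\lceil\log m\rceil$, the average of the $w_t$ thus has load at most $3\Lambda$. Each round takes expected polynomial time. ∎

## C Proofs of Propositions 4–6

**Proof of Proposition 4.** Join each cube vertex to a uniformly random root by correcting its bits in order. By translation symmetry, each cube edge lies on one of these paths in expectation. The paths have length at most $r$, so Cauchy–Schwarz gives (a).

For (b), choose a preimage in the cube for each element of $A$. For each edge $ab$ of $Y$, join the two preimages by bit-correcting paths to an independent random vertex, as in [23]. Each cube edge is used $\tilde O(1)$ times in expectation, and hence with high probability. The tests are the images of the squares of the cube, together with the edges of $Y$ closed up by these paths.

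Given $\bar f$, define the frame of a cube vertex as the product along its path to the random root. The paths from the two ends of a cube edge bound a ladder of at most $r$ squares and then merge. So the error on that edge is at most the sum of the defects of these squares. By translation symmetry, each square lies in $O(r^2)$ ladders in expectation. Hence, for some root, the squared errors on the cube sum to at most $O(r^3)$ times the sum of the squared defects of the squares.

The error on an edge of $Y$ is at most the defect of its test plus the errors along its cube path. Squaring and summing proves (b). ∎

**Proof of Proposition 5.** (a) The law $q_x$ is a mixture of the point mass at $x$ and the laws $q_y$ for $y\sim x$. Each $q_y$ has weight $1/((1+\varepsilon)\deg x)$. The entropy of a mixture exceeds the average entropy of its components by their average relative entropy to the mixture. Also $\mathrm{KL}(q_y\|q_x)\ge\rho_\varepsilon(x,y)^2$. Thus $\phi(x)=1+\mathrm{Ent}(q_x)\in[1,1+\log n]$ satisfies
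$$\nu_\varepsilon\le\Delta_\varepsilon\phi\le\Delta_{\varepsilon'}\big(\phi+(\varepsilon/\varepsilon')\|\phi\|_\infty\big).$$
Summing the first inequality bounds $\nu_\varepsilon(V)$. Applying the entrywise positive matrix $\Delta_{\varepsilon'}^{-1}$ gives the second claim.

(b) By the maximum principle, $v=v_x^\varepsilon$ is largest at $x$. Its energy is
$$\sum_{ab\in E}(v(a)-v(b))^2+\varepsilon\sum_a\deg(a)v(a)^2=v(x).$$
Since $q_x$ has mass one, some $y$ has $v(y)\le1/(2m\varepsilon)$. Telescoping along a simple path from $x$ to $y$ gives
$$v(x)^2-v(y)^2\le2\Big(\sum_{ab\in E}(v(a)-v(b))^2\Big)^{1/2}\Big(\sum_av(a)^2\Big)^{1/2}\le\frac{v(x)}{\sqrt\varepsilon}.$$
This implies (b).

(c) We have $\rho_\varepsilon(x,y)^2\le\|q_x-q_y\|_1$, which is at most twice the probability that the walk from $y$ stops before reaching $x$. That probability is at most $\varepsilon$ times the expected hitting time of the unstopped walk. The hitting time is at most $2mn$, which proves the first claim.

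An edge lies on a subdivided path. Name its ends so that the part of this path starting at $x$ and passing through $y$ has $j\ge s/2$ edges. The unstopped walk from $y$ reaches an end of this part after $j-1$ steps in expectation, and reaches the far end first with probability $1/j$. Hence $\rho_\varepsilon(x,y)^2\le2(\varepsilon s+2/s)\le6/s\le\eta^2$. ∎

**Proof of Proposition 6.** Let $v=v_x^\varepsilon$. The differences $v(a)-v(b)$ form an acyclic flow with a unit source at $x$ and sinks $q_x$. Decompose it into a random path $P_x$ along which $v$ decreases. The endpoint has law $q_x$, and the edge $ab$ is used with probability $|v(a)-v(b)|$.

Call the path *good* if $v\ge1/(20m\varepsilon)$ at its endpoint. This has probability at least $9/10$. Put $\lambda_{ab}=|\log v(a)-\log v(b)|$. Since $v(x)\le1/\varepsilon$, a good path has $\lambda(P_x)\le\log(20m)$. By Cauchy–Schwarz, it satisfies
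$$\xi(P_x)^2\le\log(20m)\sum_{e\in P_x}\xi_e^2/\lambda_e.$$
As $|v(a)-v(b)|\le\lambda_{ab}(v(a)+v(b))$, we obtain
$$\mathbb E[\xi(P_x)^2;\text{ good}]\le\log(20m)\sum_{ab\in E}\xi_{ab}^2(v(a)+v(b)).\tag{7}$$
For $\xi\equiv1$, the right side is $\log(20m)/\varepsilon$. So with probability at least $4/5$, the path is good and has length at most $\sqrt{10\log(20m)/\varepsilon}$.

Total variation distance is at most $\rho_\varepsilon$. We can therefore couple $P_x$ and $P_y$ to have the same endpoint with probability at least $1/2$. With probability at least $1/10$, they have the same endpoint and are both good and short. Condition on this event, concatenate the paths, and apply (7) to each. ∎

## D Proof of Theorem 4.2

We first show that, in the preprocessed graph, the tests have total length $\tilde O(m)$ and load $\tilde O(1)$, and that $D_2\le\tilde O(1)L_2$.

We use the following form of the Chernoff bound [22]. A sum $M$ of independent positive semidefinite matrices of dimension at most $m$ and norm at most $R$ satisfies $\|M\|=O(\|\mathbb EM\|+R\log m)$ with probability at least $1-m^{-10}$.

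**The hub system.** In (3), at most $J$ hubs have positive score at $x$, and the largest score is at least one. A score within $1/2$ of the largest has $\phi_z(x)\ge1/4$, and hence density at most $4$. Union bounds over pairs and triples give (1) with $B=4J^2$ and $\delta_k(xy)=2\rho_k(x,y)/\eta$. Since $\varepsilon_k=\Omega(m^{-2})$, Proposition 1(b) yields
$$\mathbb E\,\tau_k(xy)^2\le\tilde O(1)\big(\varepsilon_k+\hat\rho_k(x,y)^2\big),\qquad k\ge2.\tag{8}$$

A hub in $N_j(x)$ with $j\ge1$ contains the $\rho_j$-ball of radius $4\eta$ about $x$. Edges have $\rho_j$-length at most $\eta$ by Proposition 5(c), and cells have diameter at most $2\eta$. Consequently:

$(*)$ For $e=xy$ and $j\ge1$, every hub in $N_j(e)$ contains $x$ and $y$. It also contains the level-$k$ cell of $x$ whenever $2\le k<K$ and $|j-k|\le1$.

Every hub of level $j\ge1$ has $\rho_j$-diameter at most $1/2$. For the top hub this is Proposition 5(c). So Proposition 6 applies to all virtual edges.

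**Sites.** Every level-$k$ cell has $\hat\nu_k(C)=\Omega(\eta\sqrt{\varepsilon_k})$. To see this, note that $C$ contains the open $\hat\rho_k$-ball of radius $\eta/2$ about its center. If this ball is $V$, then $\hat\nu_k(C)\ge2m\varepsilon_k$, which suffices. Otherwise, follow a simple path from the center until it leaves the ball. Summing over its edges gives
$$\hat\nu_k(C)\ge\sum(\varepsilon_k+\hat\rho_k^2)\ge2\sqrt{\varepsilon_k}\sum\hat\rho_k\ge\eta\sqrt{\varepsilon_k}.$$

Rounding up the number of sites therefore costs a factor $\tilde O(1)$. The expected number of level-$k$ sites at $x$ is $\tilde O(\hat\nu_k(x)/\sqrt{\varepsilon_k})$, and their total number is $\tilde O(m\sqrt{\varepsilon_k})$ by Proposition 5(a). With high probability,
$$\sqrt{\varepsilon_j}\sum_{a\text{ of level }k}v_a^j(y)=\tilde O(1)\qquad\text{for all }y\text{ and }|j-k|\le1.\tag{9}$$
Indeed, the expectation is $\tilde O(1)$ by Proposition 5(a), and each term is $O(1)$ by Proposition 5(b). For $k=1$, both the count and (9) hold directly, because $\sum_av_a^j(y)\le1/\varepsilon_j=\tilde O(1)$.

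**Length and load.** Each site lies in at most $3J$ sets $A_z$, so it meets $\tilde O(1)$ virtual edges. There are thus $\tilde O(m\sqrt{\varepsilon_j})$ virtual edges of level $j$. Each is realized by a walk $W_{ab}$ of length $\tilde O(\varepsilon_j^{-1/2})$. Each virtual edge, and each edge of $G$ included directly in the graphs $Y_z$, occurs $\tilde O(1)$ times in the tests. The total length is therefore $\tilde O(m)$.

Each test consists of $\tilde O(1)$ such pieces. By Cauchy–Schwarz, the load is at most $\tilde O(1)(1+\|M'\|)$, where
$$M'=\sum_j\sqrt{\varepsilon_j}\sum_{ab\text{ of level }j}\mathbf 1_{W_{ab}}\mathbf 1_{W_{ab}}^T.$$
Given the sites, the summands are independent and have norm at most $2\sqrt{\varepsilon_j}|W_{ab}|=\tilde O(1)$. Proposition 6 and (9) give $\xi^T(\mathbb EM')\xi\le\tilde O(1)\|\xi\|_2^2$ for $\xi\ge0$. This bounds $\|\mathbb EM'\|$, since the entries are nonnegative. Hence $\|M'\|=\tilde O(1)$ with high probability.

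**Soundness.** Fix $\Gamma$ and $f$. Label each virtual edge by the product of $f$ along its walk. Proposition 4(b) gives frames $g^z$ on each $A_z$. If $\mathcal E_z$ is their total squared error on $Y_z$, then
$$\sum_{j\ge1}\sqrt{\varepsilon_j}\sum_{z\in Z_j}\mathcal E_z\le\tilde O(1)L_2(f).\tag{10}$$

For $z\in Z_j$ and $z'\in Z_{j+1}$ with $j\ge1$, consider $(g_a^z)^{-1}g_a^{z'}$ on $A_z\cap A_{z'}$. By bi-invariance, its change along an edge of the overlap graph is at most the sum of the errors of $g^z$ and $g^{z'}$ on that edge. Let the link $F_{zz'}$ be its value at the point $a^*$ of Proposition 4(a). For $x\in z\in Z_1$, put $F_{xz}=g_x^z$. Set all other links to $1$.

For a site $a$, let $\mathrm{err}(a)$ be the maximum of $d(g_a^zF_{zz'},g_a^{z'})$ over these pairs with $a\in A_z\cap A_{z'}$. Proposition 4(a) and (10) give
$$\sum_k\sqrt{\varepsilon_k}\sum_{a\text{ of level }k}\mathrm{err}(a)^2\le\tilde O(1)L_2(f).\tag{11}$$

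Let $R_k(e)$ be the largest defect of a level-$k$ loop of $e=xy$. It does not depend on the variables $U_z$. By Proposition 1(a),
$$D_2(f)\le O(K)\sum_k\sum_eR_k(e)^2\,\mathbb E\,\tau_k(e)^2.$$
We bound each level using $(*)$.

- For $k=0$, the defect is the error of some $g^z$, with $z\in Z_1$, on the edge $e\in Y_z$. Apply (10).
- For $k=1$, both products in a loop starting at $x$ are within $\mathrm{err}(x)$ of $g_x^{z_+}$, and likewise for $y$. So $R_1(e)\le2\max\{\mathrm{err}(x),\mathrm{err}(y)\}$. Apply (11) and the degree bound.
- For $k\ge2$, let $a$ be any level-$k$ site in the cell $C$ of $x$. It belongs to $A_z$ for all four hubs of the loop. After left multiplication by $g_a^{z_-}$, both products are within $2\,\mathrm{err}(a)$ of $g_a^{z_+}$. So $R_k(e)\le4\,\mathrm{err}(a)$. By (8), the edges with $x\in C$ contribute at most
$$\tilde O(1)\,\hat\nu_k(C)\min_a\mathrm{err}(a)^2\le\tilde O(1)\sqrt{\varepsilon_k}\sum_a\mathrm{err}(a)^2,$$
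where $a$ ranges over the level-$k$ sites in $C$. Sum over the cells and apply (11).

Thus $D_2\le\tilde O(1)L_2$.

**Return to the original graph.** Designate one piece of each subdivided original edge. Extend a map graph $f$ on the original graph to $f^*$ by placing $f$ on the designated pieces and $1$ elsewhere. Cauchy–Schwarz along the subdivided edges, followed by Proposition 4(a) at each original vertex, gives $D_2(f)\le\tilde O(1)D_2(f^*)$.

Contract all undesignated edges. The tests become closed walks of the original graph with the same defects, and neither their length nor their load increases. After rescaling, they form a sound weighting $w$ with $\Lambda:=\|M(w)\|=\tilde O(1)$.

It remains to pass to cycles. The positive vector $\ell=\sum_{i\ge0}(M(w)/2\Lambda)^i\mathbf 1$ satisfies $M(w)\ell\le2\Lambda\ell$ entrywise. Split each walk $W$ by Fact 1(a), and give each resulting cycle $c$ the weight $w_W\ell(W)/\ell(c)$. The new weighting $w'$ is sound by Cauchy–Schwarz, and its total length is no larger. Moreover,
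$$M(w')\ell\le\sum_Ww_W\ell(W)\mathbf 1_W\le2\Lambda\ell.$$
The Schur test gives $\|M(w')\|\le2\Lambda$, and Fact 1(b) completes the proof. ∎

## E Proof of Theorem 5.1

**The graph.** Take a connected cubic graph of girth at least $\gamma\ge3$ and cycle rank $\mu$. Subdivide each edge into $R$ pieces, where $R\ge2$ is a power of two, and call the result $H$. Its girth is at least $\gamma R$. Let $G=H\,\square\,H$ be the Cartesian product, which has $O(\mu^2R^2)$ edges.

Fix a spanning tree of $H$, with oriented non-tree edges $e_1,\dots,e_\mu$ and fundamental cycles $c_1,\dots,c_\mu$. Let $\chi_i$ be the signed indicator of $e_i$. In this section, antisymmetric edge functions are summed along walks with signs. Let $\psi_i(x)$ be the distance in $H-e_i$ from the head of $e_i$ to $x$, divided by $\gamma R$ and truncated at one. Then
$$\zeta_i(xy):=\chi_i(xy)+\psi_i(y)-\psi_i(x)$$
satisfies $|\zeta_i|\le1/(\gamma R)$ on every edge, and $\zeta_i(c_j)=\delta_{ij}$.

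**The map graphs.** Define real antisymmetric edge functions on $G$ by
$$A_{ij}(e,y)=-\chi_i(e)\psi_j(y),\qquad A_{ij}(x,e')=\psi_i(x)\zeta_j(e').$$
Summing around a unit square gives
$$A_{ij}(\partial(e\times e'))=\zeta_i(e)\zeta_j(e')-\chi_i(e)\chi_j(e').\tag{12}$$
Let $f=A\bmod1$, with values in $(\mathbb R/\mathbb Z)^{\mu\times\mu}$. Each unit square has defect at most $(\gamma R)^{-2}$.

We claim that $|f_c|\le|c|/(\gamma R)$ for every cycle. This is clear if $|c|\ge\gamma R$. Otherwise, at most $|c|^2$ swaps across unit squares put all horizontal steps of $c$ first. The result consists of two closed walks in copies of $H$, each shorter than its girth, and both have zero defect. So $|f_c|\le|c|^2/(\gamma R)^2$, which proves the claim.

Define $f'$ with one circle coordinate for each cycle $c$. This coordinate equals $|f_c|/|c|$ along the oriented edges of $c$ and zero off $c$. Then $|f'_c|\ge|f_c|$ and $|f'_e|\le1/(\gamma R)$. The map graphs $(f,f')$ and $(0,f')$ therefore have equal defects on every cycle, and
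$$D_p((0,f'))=O\big(\mu^2R^2(\gamma R)^{-p}\big),\qquad D_p((f,f'))\ge D_p(f).\tag{13}$$

**Vortices.** Fix any frames $g$ for $f$. Lift $f_{xy}-g_x+g_y$ antisymmetrically to $a(xy)\in[-\frac12,\frac12]^{\mu\times\mu}$. The error on $e$ is $\xi_e=\|a(e)\|_\infty$. For integer 1-chains $P,Q$ of $H$, define
$$\omega(P,Q)_{ij}=\zeta_i(P)\zeta_j(Q)-a_{ij}(\partial(P\times Q)).$$
This matrix is bilinear in $P,Q$, and it has integer entries by (12). Since $\partial(c_k\times c_l)=0$, the matrices $\omega(c_k,c_l)$ form the standard basis of $\mathbb R^{\mu\times\mu}$.

Fix an integer $1\le s<R$ and a residue modulo $s$. Number the interior vertices of each subdivided edge $1,\dots,R-1$, and mark those with this residue. A *segment* is a path between two marked vertices with no marked interior vertex. Segments have length at most $2s$. Each edge lies in at most two segments, and each marked vertex ends at most four.

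Every $c_k$ is a signed sum of segments. So the matrices $\omega(P,Q)$ over pairs of segments span $\mathbb R^{\mu\times\mu}$, and at least $\mu^2$ of them are nonzero. For each such pair, integrality gives
$$\sum_{e\in\partial(P\times Q)}\xi_e\ge1-\frac{4s^2}{(\gamma R)^2}\ge\frac12.$$
The boundary has at most $8s$ edges, so those with $\xi_e\ge1/(32s)$ contribute at least $1/4$.

An edge of $G$ lies on such a boundary only if its fixed coordinate is marked. It therefore occurs for at most one residue, and in at most eight rectangles. Summing over the $s$ residues yields
$$\sum_{e:\,\xi_e\ge1/(32s)}\xi_e\ge\frac{s\mu^2}{32}.\tag{14}$$

Taking $s=1$ gives $D_p(f)=\Omega(\mu^2)$ for every $p\ge1$. For $p=2$, divide (14) by $s$ and sum over $s=1,2,4,\dots,R/2$. The coefficient of $\xi_e$ is at most $64\xi_e$, so $D_2(f)=\Omega(\mu^2\log R)$. In particular, both map graphs are inconsistent.

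**Parameters.** By (13), the ratio of the two values of $D_p$ is $\Omega(\gamma^pR^{p-2})$, and it is $\Omega(\gamma^2\log R)$ when $p=2$. Connected cubic graphs of girth at least $\gamma$ with $2^{O(\gamma)}$ vertices exist [8]. We can thus make the following choices with at most $m$ edges.

- For $p<2$, take $R=2$ and $\gamma=\Theta(\log m)$.
- For $p=2$, take $R=2^\gamma$ and $\gamma=\Theta(\log m)$.
- For $p>2$, take the cubic graph $K_4$ and $R=\Theta(\sqrt m)$.

These give the three stated bounds. ∎
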